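# Surplus Factors in Iterated Principal Components: removing the false minima of a factor-augmented autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The factors of the extended factor-augmented vector autoregression (EFAVAR) are estimated by alternating between principal components and one autoregression for each series. We ask when this iteration finds the factors, and how the answer depends on the number of factors fitted. If the factors are serially uncorrelated, it converges geometrically from every starting value, up to sampling error. If they are serially correlated, it can stop at a false minimum, even with the correct number of factors and the customary starting value. Surplus factors remove these minima, and for first-order autoregressions we determine how many are needed, up to an additive constant. With $r$ true factors and signal-to-noise ratio $S$, it takes $r\ln S/(2\mu)+O(1)$ fitted factors to remove all false minima, and $(r-1)\ln S/(2\mu)+O(1)$ to remove those with stable coefficients. Here $\mu$ is an explicit conformal modulus of the range of the autoregressive coefficients.

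**Keywords:** Dynamic Factor Model, Principal Component, Alternating Least Squares, Local Minimum, Over-specification, Blaschke Product

## 1 Introduction

### 1.1 Background

Large macroeconomic panels contain both common movements and persistence specific to each series. Stock and Watson (2005) combine the two in the model

$$X_{it}=\Lambda_iF_t+\sum_{k=1}^q\gamma_{ik}X_{i,t-k}+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

and fit it by alternating least squares. Pang (2016) builds the EFAVAR on this model, and uses the estimated factors as unpenalized regressors in a Lasso forecast.

Model (1) is a panel regression with interactive effects. The global least squares estimator of such models is studied by Bai (2009), by Moon and Weidner (2015) with too many factors, and by Song (2013) with heterogeneous dynamics. The criterion is not convex, however. For common slopes, Moon and Weidner (2018) exhibit several local minima and propose a convex initial estimator. Jiang et al. (2021) show how Bai's recursion depends on its initial value, and find scenarios in which it is consistent from any start. Multiple minima also occur in the Cochrane–Orcutt iteration for a single series (Dufour et al. (1980)).

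In low-rank optimization, it is known that surplus rank can remove local minima (Burer and Monteiro (2005)). For a strongly convex loss, Zhang (2022) gives a sufficient rank that is quadratic in the condition number. We take the idea of surplus rank from this literature.

### 1.2 Motivation

Theorem 1 of Pang (2016) asserts that the factors delivered by the iteration are consistent. Its proof filters the data with the true coefficients $\gamma_{ik}$, whereas the iteration starts from zero. The same paper allows the fitted number $\hat r$ to differ from the true number $r$, and finds in a simulation that $\hat r$ hardly matters. This suggests a question: *does the iteration reach the true filters, and does $\hat r$ decide whether it does?*

There is a reason to expect that it might. When the filters are wrong, each series loads on its own distributed lag of $F_t$. Such a panel can have arbitrarily many static factors (see Gersing et al. (2023) and Wen and Hurvich (2026)), and these compete with the true factors for the $\hat r$ places. If a serially correlated factor loses its place, its omission biases the autoregressions. The bias in turn sustains the components that displaced it.

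### 1.3 Goals and contributions

Our first goal is a global convergence theorem for (1), in which the number of slopes grows with $N$. Theorem 1 gives one for every $r$ and $q$, without a consistent initial estimator.

Our second goal is the exact number of factors that removes false minima, which Theorem 2 gives for $q=1$. The role of the condition number is played here by $1+S$, and the number is only logarithmic in it. We know of no earlier result of either kind for this model.

Theorems 3 and 4 show that the sample iteration started at zero can indeed be trapped, with VAR(1) factors as in the EFAVAR.

### 1.4 Layout

Section 2 sets out the model, the assumptions and the two main theorems. Section 3 treats the start at zero and gives numerical values. Section 4 concludes, and the appendices contain a table and the proofs.

## 2 Economic framework

### 2.1 Models

For random variables and vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. For vectors, matrices and power series, $|\cdot|$ is the square root of the sum of squared entries or coefficients. The operator norm is $\|\cdot\|_{op}$, and $L$ is the lag operator.

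#### 2.1.1 Filtered series

Let $a_i(z)=1-\sum_k\gamma_{ik}z^k$. For trial coefficients $g=(g_{ik})$, let $\widetilde X(g)$ be the $T\times N$ matrix with entries

$$\widetilde X_{it}(g)=X_{it}-\sum_kg_{ik}X_{i,t-k}=(1+\phi_i(L))(\Lambda_iF_t+\epsilon_{it}),\qquad \phi_i(z)=\frac{\sum_k(\gamma_{ik}-g_{ik})z^k}{a_i(z)} .$$

At a fixed date $t$, the common part of the filtered panel is the vector $Y=Y(g)$, where

$$Y_i=\Lambda_iF_t+w_i,\qquad w_i=\phi_i(L)\Lambda_iF_t .$$

#### 2.1.2 Least squares criteria

Let $\Pi$ range over the $N\times N$ orthogonal projectors with $\operatorname{rank}(I-\Pi)\le\hat r$. After factors and loadings are concentrated out, criterion (13) of Pang (2016) becomes

$$\widehat J(g)=(NT)^{-1}\min_\Pi|\widetilde X(g)\Pi|^2 .$$

Write $\sigma_i^2=E\epsilon_{it}^2$. By Lemma 3, the large-sample form of $\widehat J$ is a constant plus

$$J(g)=R(g)+D(g),\qquad R(g)=N^{-1}\min_\Pi\|\Pi Y\|^2,\qquad D(g)=N^{-1}\sum_i\sigma_i^2|\phi_i|^2 . \tag{2}$$

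The quantity $NR(g)$ is the sum of all but the $\hat r$ largest eigenvalues of $EYY'$. It is also the minimum of $\sum_i\operatorname{dist}(Y_i,G)^2$ over spaces $G$ of random variables with $\dim G\le\hat r$.

If $\hat r\ge r$, then $\gamma$ is the unique global minimizer of $J$. A *false minimum* is a local minimizer $g\ne\gamma$ of $J$ on $\mathbb R^{Nq}$. For $q=1$ it is *stable* if $|g_i|<1$ for every $i$.

### 2.2 Assumptions

Assumptions 1 (A.1)

(a) $\epsilon_t$ is zero-mean white noise, uncorrelated with $F_s$ for all $s$;

(b) $\sigma_i^2\ge c>0$ and $\|E\epsilon_t\epsilon_t'\|_{op}\le C$;

(c) the inverse roots of every $a_i$ have modulus at most $\rho\in(0,1)$, and $X_t$ is the stationary solution of (1).

Assumptions 2 (A.2)

(a) $F_t$ is zero-mean and stationary with $EF_tF_t'=I_r$;

(b) its spectral density $f$, scaled to have average $I_r$, satisfies $\underline fI_r\le f\le\bar fI_r$, where $0<\underline f<1<\bar f$;

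(c) $\Lambda_if\Lambda_i'\le S\sigma_i^2$ for every $i$ and at every frequency.

Three further quantities enter the results.

*Predictability.* Let $\vartheta$ be the largest correlation between a linear combination of $F_t$ and an element of the closed span of the past factors. For a VAR(1) with matrix $\Theta$, we have $\vartheta=\|\Theta\|_{op}$. By *A.2(b)*, $1-\vartheta^2\ge\underline f$. Put

$$\beta=\tfrac12\big[(1-\vartheta^2)^{-1/2}-1\big].$$

*Heterogeneity.* Let $\delta_n$ be any number for which some space $\mathcal V_n$ of real power series without constant term, of dimension at most $n$, satisfies

$$\operatorname{dist}(\phi_i,\mathcal V_n)\le\delta_n|\phi_i|\quad\text{for all } i \text{ and } g .$$

We may take $\delta_0=1$ and, by Lemma 1, $\delta_n=Cn^{q-1}\rho^n$ for $n\ge1$. If $q=1$ and all $\gamma_i$ lie in an interval $\mathcal I=[\underline\gamma,\bar\gamma]\subset(-1,1)$ of positive length, we may take $\delta_n=2e^{-n\mu}$, where

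$$\mu=m\Big(\frac{\bar\gamma-\underline\gamma}{1-\underline\gamma\bar\gamma}\Big),\qquad m(x)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-x^2})}{\mathsf K(x)} . \tag{3}$$

Here $\mathsf K$ is the complete elliptic integral of the first kind, and $\mu$ is the conformal modulus of the unit disc slit along $\mathcal I$.

*Sampling error.* Let $\Delta$ be the largest absolute difference between a sample second moment of $(F_t,X_t,\dots,X_{t-q})$ and its expectation. Put $\zeta=\Delta+1/N$. For Gaussian data with $\ln N\le T$, the Hanson–Wright inequality and a union bound give $\Delta=O_p(\sqrt{\ln N/T})$.

### 2.3 Estimates

#### 2.3.1 The iteration and its convergence

Let $\mathcal G\subset\mathbb R^q$ be a compact convex set containing every $\gamma_i$. Under the restriction $|\gamma_{ik}|<1$ of Pang (2016), one can take $\mathcal G=[-1,1]^q$. The algorithm is as follows.

1. Choose $g^{[0]}\in\mathcal G^N$.
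2. For $j=1,2,\dots$

   (a) Let $P^{[j]}$ be the projector on $\hat r$ leading left singular vectors of $\widetilde X(g^{[j-1]})$. These are the estimated factors.

   (b) Let $g^{[j]}$ minimize $|(I-P^{[j]})\widetilde X(g)|^2$ over $\mathcal G^N$. That is, regress each series on its own lags and the estimated factors.

Ties may be broken arbitrarily. This is alternating minimization of the least squares criterion. The steps printed in Pang (2016) also rescale the filtered series and regress them on their own lags. We do not study that variant, which need not decrease the criterion.

**Theorem 1.** Suppose that *A.1* and *A.2* hold, together with one of the following conditions:

(i) $\vartheta=0$ and $\hat r$ is arbitrary, in which case put $\chi=0$;

(ii) $\hat r\ge r(n+1)$ and $\chi=\beta S\delta_n^2<1$ for some $n\ge0$.

Let $\kappa=(1-\chi)/(1+S)$. Then:

(a) $J$ has no false minimum;

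(b) for every $g^{[0]}\in\mathcal G^N$ and every $j$,
$$D(g^{[j]})\le(1+S)(1-\kappa^2)^jD(g^{[0]})+C\zeta ;$$

(c) if $\hat r\ge r$, and $F$ is the $T\times r$ matrix of true factors,
$$(NT)^{-1}|(I-P^{[j+1]})F\Lambda'|^2\le C\big(D(g^{[j]})+\zeta\big).$$

The constant $C$ does not depend on $N$, $T$, $j$ or the starting value.

Since $D(g)\ge cN^{-1}|g-\gamma|^2$, part (b) gives mean-square consistency of the coefficients as $j\to\infty$ and $\zeta\to0$. Condition (ii) can always be met with $\hat r$ of order $r\ln(2+S)$. Under condition (i), the filters are consistently estimated even when $\hat r<r$.

#### 2.3.2 The number of factors

Let $q=1$, and fix $r$, $\underline f$, $\bar f$ and $\mathcal I$. Consider all panels, of any size and with any positive error variances, that satisfy *A.2* and have $\gamma_i\in\mathcal I$.

Let $k(S)$ be the least $k\ge r$ such that none of these panels has a false minimum for any $\hat r\ge k$. Define $k_{\rm st}(S)$ in the same way, counting only stable false minima.

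**Theorem 2.** As $S\to\infty$,

(a) $\displaystyle k(S)=\frac{r\ln S}{2\mu}+O(1)$;

(b) $\displaystyle k_{\rm st}(S)=\frac{(r-1)\ln S}{2\mu}+O(1)$.

The leading terms do not involve $\underline f$ or $\bar f$. An arbitrarily small allowance for serial correlation therefore has the same first-order cost as a large one.

The difference between (a) and (b) can be read from the constructions. Under wrong filters, each true factor can generate about $\ln S/(2\mu)$ components above the noise level. The stable false minimum uses $r-1$ factors to fill the places, and omits the remaining one to produce the bias. The minimum that uses all $r$ factors has very large coefficients. For $r=1$, a bounded number of fitted factors removes all stable false minima, however large $S$ is.

## 3 Results

We now turn to the start $g^{[0]}=0$, with $q=1$ and $\mathcal G\supseteq[-1,1]$. A *design* is a finite list of types $(\gamma_i,\Lambda_i,\sigma_i^2)$, each making up a fixed share of the panel. Factors and errors are Gaussian, and the errors are independent across series and of the factors. We let $N,T\to\infty$ with $\ln N=o(T)$.

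### 3.1 Design A: a factor is displaced

**Theorem 3.** Let $r\ge2$, $\mathcal I\subset(0,1)$ and $-1<\theta<0$. Let the factors be independent, the first $r-1$ being white noise and the last an AR(1) with coefficient $\theta$. For every $\hat r\ge r$ there is a design with $\gamma_i\in\mathcal I$, with $\Lambda'\Lambda/N$ fixed and positive definite, and with

$$S\le C\exp\{2\mu\hat r/(r-1)\},$$

such that the iteration started at zero satisfies

$$\sup_{j\ge1}T^{-1}\big|P^{[j]}(F_{r1},\dots,F_{rT})'\big|^2\xrightarrow{p}0 .$$

The constant $C$ depends only on $r$, $\theta$ and $\mathcal I$.

Thus a pervasive factor is missed entirely, however long the iteration runs. This can happen for $\hat r$ within a constant of $k_{\rm st}(S)$.

### 3.2 Design B: one persistent factor

**Theorem 4.** Let $r=\hat r=1$, and let $F_t$ be an AR(1) with coefficient $\theta\in(0,1)$. Suppose that $0<\gamma_0<\gamma_1<1$ and

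$$\theta\gamma_1(1-\gamma_0^2)>1-\gamma_0\gamma_1 . \tag{4}$$

Then there is a design with unit loadings and the two coefficients $\gamma_0,\gamma_1$, such that the iteration started at zero satisfies

$$\sup_{j\ge1}T^{-1}|P^{[j]}F|^2\le\theta^2+o_p(1).$$

The estimate then explains $F_t$ no better than $F_{t-1}$ does. Condition (4) can be met for every $\theta>1/2$, by taking $\theta(1+\gamma_0)>1$ and $\gamma_1$ close to one.

### 3.3 Numerical values

The simulation of Pang (2016) has $\mathcal I=[0.5,0.9]$, so that $\mu\approx1.53$. Its factors are drawn without dynamics, which is case (i) of Theorem 1. It therefore cannot reveal false minima, whatever $\hat r$ is used.

The same interval admits the failure in Theorem 4, since (4) holds at $(\theta,\gamma_0,\gamma_1)=(0.9,0.5,0.9)$. Table A.1 evaluates Theorem 1 for one AR(1) factor, with the loadings and error variance of that simulation. Four fitted factors suffice at $\theta=0.9$.

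## 4 Conclusions

Consistency of the iterated factor estimates does not follow from the usual assumptions on the factor model. It holds from every start when the factors are serially uncorrelated, or when enough surplus factors are fitted. For first-order filters, the number that removes false minima is known up to an additive constant.

Three points remain open. For $q\ge2$ we have only upper bounds on this number. For the particular start at zero, Theorems 1 and 3 place the worst-case requirement between the two counts of Theorem 2 when $\mathcal I\subset(0,1)$, but do not determine it. Finally, we have not tried to optimize the sampling term in Theorem 1.

## Appendices

## A Tables

Table A.1: Sufficient numbers of factors from Theorem 1, for $r=q=1$, $\mathcal I=[0.5,0.9]$, $\Lambda_i^2/\sigma_i^2\le81$ and $S=81(1+\theta)/(1-\theta)$

| $\theta$ | 0 | 0.1 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|
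| $\beta S$ | 0 | 0.25 | 3.6 | 18.8 | 996 |
| sufficient $\hat r$ | 1 | 1 | 2 | 3 | 4 |

## B Proofs

We use the following solution of a problem of Zolotarev. See Ng and Tsang (2015), whose symmetric interval is carried to $\mathcal I$ by a real automorphism of the disc.

For each $n\ge1$ there is a real Blaschke product $B_n$ of degree $n$, with zeros in $\mathcal I$, that attains $E_n=\max_{\mathcal I}|B_n|$ with alternating signs at $n+1$ points of $\mathcal I$. It satisfies $m(E_n^2)=2n\mu$, with $m$ as in (3). Since $\ln(1/x)<m(x)<\ln(4/x)$,

$$e^{-n\mu}\le E_n\le2e^{-n\mu}. \tag{B.1}$$

We write $H^2$ for the real square-summable power series, and $k_\gamma(z)=(1-\gamma z)^{-1}$. When $q=1$ we take $\rho=\max_{\mathcal I}|\gamma|$.

**Lemma 1** The values of $\delta_n$ given in Section 2.2 are admissible.

*Proof:* If $q=1$, then $\phi_i$ is a multiple of $zk_{\gamma_i}$. Take $\mathcal V_n=z(B_nH^2)^\perp$. The projection of $k_\gamma$ on $B_nH^2$ is $B_n(\gamma)B_nk_\gamma$, whose norm is at most $E_n|k_\gamma|$.

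In general, take $\mathcal V_n=\operatorname{span}(z,\dots,z^n)$. The series $\phi_i/z$ lies in the $q$-dimensional space $\{p/a_i:\deg p<q\}$. The backward shift acts on this space as a contraction with spectral radius at most $\rho$. By its Schur triangular form, its $n$th power has norm at most $\sum_{k<q}\binom nk2^k\rho^{n-k}$. □

**Lemma 2** For every $g$ and $\Pi$, we have $\langle\Pi Y,\Pi w\rangle\ge-\beta\|\Pi Y\|^2$ and $N^{-1}\|w\|^2\le SD$. Under either condition of Theorem 1,

$$\beta R\le\chi D,\qquad D\le J(g)-J(\gamma)\le(1+S)D . \tag{B.2}$$

*Proof:* Each coordinate of $\Pi Y$ has the form $x+u$, where $x$ is a combination of $F_t$ and $u$ is the corresponding coordinate of $\Pi w$. Since $u$ belongs to the past,

$$\langle x+u,u\rangle+\beta\|x+u\|^2\ge(1+\beta)\|u\|^2-(1+2\beta)\vartheta\|x\|\|u\|+\beta\|x\|^2 .$$

The right side is nonnegative because $(1+2\beta)^2\vartheta^2=4\beta(1+\beta)$. The bound on $\|w\|$ follows from *A.2(c)*.

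Under (ii), let $G$ be spanned by the coordinates of $F_t$ and of $\psi(L)F_t$ for $\psi\in\mathcal V_n$. Then $\dim G\le\hat r$ and $\operatorname{dist}(Y_i,G)^2\le S\sigma_i^2\min(1,\delta_n^2)|\phi_i|^2$. Also $J(\gamma)=0$, which gives (B.2).

Under (i), $\beta=0$ and $\|\Pi Y\|^2=|\Pi\Lambda|^2+\|\Pi w\|^2$. Hence $R(\gamma)\le R(g)\le R(\gamma)+SD$. □

**Lemma 3** Let $\bar\sigma^2=N^{-1}\sum_i\sigma_i^2$. Uniformly over $\Pi$ and $g,\tilde g\in\mathcal G^N$,

$$\frac{\operatorname{tr}[\widetilde X(g)\Pi\widetilde X(\tilde g)']}{NT}=\frac{\langle\Pi Y(g),Y(\tilde g)\rangle}N+\bar\sigma^2+\frac1N\sum_i\sigma_i^2\sum_l\phi_{il}\tilde\phi_{il}+O(\zeta).$$

In particular, $\widehat J=\bar\sigma^2+J+O(\zeta)$ on $\mathcal G^N$.

*Proof:* The sample cross-moment matrix differs from its expectation by a matrix $M$ with entries $O(\Delta)$. Therefore
$$|\operatorname{tr}\Pi M|\le|\operatorname{tr}M|+\hat r\|M\|_{op}=O(N\Delta).$$

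The idiosyncratic part of the expectation is $\sum_l\Psi_l(E\epsilon_t\epsilon_t')\widetilde\Psi_l$, where the diagonal matrices $\Psi_l,\widetilde\Psi_l$ decay geometrically. Its operator norm is bounded, so multiplication by $\Pi$ changes its trace by $O(1)$. □

**Theorem 1**

*Proof:* (a) Let $g\ne\gamma$ and $g_x=g+x(\gamma-g)$, where $x>0$. Keeping the optimal $\Pi$ at $g$ fixed, Lemma 2 gives

$$J(g_x)\le N^{-1}\|\Pi(Y-xw)\|^2+(1-x)^2D\le J(g)-2x(1-\chi)D+x^2(1+S)D .$$

This is below $J(g)$ for small $x$.

(b) Write $g=g^{[j]}$, $P=P^{[j+1]}$, $\widetilde X=\widetilde X(g)$ and $V=\widetilde X(g)-\widetilde X(\gamma)$. By the singular value decomposition, $(I-P)\widetilde X=\widetilde X\Pi$ for a projector $\Pi$ attaining $\widehat J(g)$. Lemma 3 gives $N^{-1}\|\Pi Y\|^2\le R+C\zeta$. Lemmas 2 and 3 then give

$$(NT)^{-1}\operatorname{tr}(\widetilde X\Pi V')\ge(1-\chi)D-C\zeta,\qquad(NT)^{-1}|V|^2\le(1+S)D+C\zeta .$$

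The point $g_\kappa$ is feasible in step 2(b), so

$$\widehat J(g^{[j+1]})\le(NT)^{-1}|(I-P)(\widetilde X-\kappa V)|^2\le\widehat J(g)-\kappa^2(1+S)D+C\zeta .$$

Put $u_j=\widehat J(g^{[j]})-\bar\sigma^2-J(\gamma)$. By (B.2), $D-C\zeta\le u_j\le(1+S)D+C\zeta$. Hence $u_{j+1}\le(1-\kappa^2)u_j+C\zeta$, and iterating proves (b).

(c) We have $\widetilde X=F\Lambda'+\epsilon+V$, where $\epsilon$ is the matrix of errors. Since $\hat r\ge r$, Weyl's inequality gives $\|(I-P)\widetilde X\|_{op}\le\|\epsilon+V\|_{op}$. Thus $(I-P)F\Lambda'$, which has rank at most $r$, has operator norm at most $2\|\epsilon+V\|_{op}$. Finally, $(NT)^{-1}\|\epsilon\|_{op}^2\le C\zeta$ by *A.1(b)* and the definition of $\Delta$. □

The next lemma uses second-order conditions, and holds for every $q$.

**Lemma 4** If $g$ is a false minimum and $K=\max_i|\phi_i|$, then for every $n\ge0$,

$$\hat r\le1+(r-1)(n+1)+(\bar f/\underline f)\big(rS\delta_n^2+10K^2+8/\underline f\big).$$

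*Proof:* Let $G$ be spanned by leading principal components of $Y$, and let $\Pi$ be the corresponding projector. Define

$$R_i=Y_i-P_GY_i=(\Pi Y)_i,\qquad b_i=E(F_tR_i),\qquad\ell_i=\|R_i\|^2+\sigma_i^2|\phi_i|^2,\qquad\ell=\sum_i\ell_i>0 .$$

For a row filter $h$, *A.2(b)* gives $\underline f|h|^2\le\|h(L)F_t\|^2\le\bar f|h|^2$.

(1). *The first-order condition.* Scale all $\phi_i$ by a common factor, keeping $G$ fixed. This gives a smooth upper bound for $NJ$ that touches it at $g$. Its derivative must vanish, so $\sum_i(\langle R_i,w_i\rangle+\sigma_i^2|\phi_i|^2)=0$. Equivalently, $\ell=\sum_i\Lambda_ib_i$.

The matrix with rows $b_i'$ is fixed by $\Pi$, and therefore $\ell^2\le|\Pi\Lambda|^2\sum_i|b_i|^2$. Also $\ell\ge\|\Pi Y\|^2\ge\underline f|\Pi\Lambda|^2$. Hence

$$\sum_i|b_i|^2\ge\underline f\,\ell . \tag{B.3}$$

The largest eigenvalue of the covariance matrix of $\Pi Y$ is at least $r^{-1}\sum_i|b_i|^2$. Consequently $\dim G=\hat r$, and the $\hat r$ leading eigenvalues of $EYY'$ are all at least $\nu=\underline f\ell/r$.

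(2). *The space $G$ contains lags of every factor.* Let $G_k=\psi_k(L)F_t$, $k\le\hat r$, be the principal components scaled to unit variance, and write $\psi_k=\sum_l\psi_{kl}z^l$. Let $\mathcal T$ remove from each coordinate of a filter its projection on $\mathbb R\oplus\mathcal V_n$. The $G_k$ are obtained from $Y$ by a matrix of norm at most $\nu^{-1/2}$, and $|\Lambda_i|^2\le S\sigma_i^2$. Therefore

$$\sum_k|\mathcal T\psi_k|^2\le\nu^{-1}\delta_n^2\sum_i|\Lambda_i|^2|\phi_i|^2\le rS\delta_n^2/\underline f .$$

Fix a unit vector $v\in\mathbb R^r$. Let $\mathcal U$ consist of the variables $h(L)F_t$ for which $\mathcal Th=0$ and $hv$ is constant. Then $\dim\mathcal U\le1+(r-1)(n+1)$, and

$$\hat r-\dim\mathcal U\le\sum_k\operatorname{dist}(G_k,\mathcal U)^2\le\bar f\sum_k\Big[\sum_{l\ge1}(\psi_{kl}v)^2+|\mathcal T\psi_k|^2\Big].$$

It follows that

$$\sum_k\sum_{l\ge1}(\psi_{kl}v)^2\ge K_1:=\frac{\hat r-1-(r-1)(n+1)}{\bar f}-\frac{rS\delta_n^2}{\underline f}. \tag{B.4}$$

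(3). *The second-order condition.* Fix $l\ge1$. Define the linear map $M_l$ by $M_l(h(L)F_t)=h_lF_t$, where $h_l$ is the $l$th coefficient of $h$. For small real $x$, replace each $\phi_i$ by $\phi_i/(1-x\phi_{il})$, which amounts to rescaling $\gamma_i-g_i$. Then $Y_i$ becomes

$$(I-xM_l)Y_i/(1-x\phi_{il}).$$

Use $(I-xM_l)G$ as the factor space. For any $\xi_i\in G$, the perturbed value of $NJ$ is at most

$$\sum_i\frac{\|(I-xM_l)(R_i+x\xi_i)\|^2+\sigma_i^2|\phi_i|^2}{(1-x\phi_{il})^2},$$

with equality at $x=0$. The coefficient of $x^2$ in this sum must therefore be nonnegative.

Choose $\xi_i=\frac12\sum_k(\psi_{kl}b_i)G_k$, and put $m_{il}=\sum_k(\psi_{kl}b_i)^2$. Then $\|\xi_i\|^2=m_{il}/4$ and $\langle R_i,M_l\xi_i\rangle=m_{il}/2$. The coefficient of $x^2$ in the $i$th term is

$$3\phi_{il}^2\ell_i-4\phi_{il}\langle R_i,M_lR_i\rangle+\|\xi_i-M_lR_i\|^2-m_{il}\le5\phi_{il}^2\ell_i+4\|M_lR_i\|^2-m_{il}/2 .$$

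Sum over $i$ and $l$, using $\sum_l\|M_lR_i\|^2\le\ell_i/\underline f$ and (B.4). This yields

$$K_1\sum_i|b_i|^2\le\sum_{i,l}m_{il}\le(10K^2+8/\underline f)\,\ell .$$

By (B.3), $K_1\le(10K^2+8/\underline f)/\underline f$, which is the assertion. □

The lower bounds require coefficients $\gamma_i$ whose lagged components are well separated.

**Lemma 5** Let $\gamma_0<\dots<\gamma_n$ be the alternation points of $B_n$. Put $H_0=[(1-\gamma_i\gamma_j)^{-1}]$, $\pi_i=(H_0^{-1})_{ii}^{1/2}$ and $c_0=(1-\rho^2)/2$. Then

$$(-1)^{i+j}(H_0^{-1})_{ij}\ge c_0\pi_i\pi_j,\qquad\sqrt{1-\rho^2}\le E_n\sum_i\pi_i\le c_0^{-1/2}.$$

*Proof:* Let $B$ be the real Blaschke product with zeros $\gamma_0,\dots,\gamma_n$. The basis dual to the $k_{\gamma_i}$ in their span is $k_i^*=B(z)/[(z-\gamma_i)B'(\gamma_i)]$. Hence

$$(H_0^{-1})_{ij}=\big[B'(\gamma_i)B'(\gamma_j)(1-\gamma_i\gamma_j)\big]^{-1}.$$

The numbers $B'(\gamma_i)$ alternate in sign, which gives the first claim.

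The projection of $B_n$ on the span is $\sum_iB_n(\gamma_i)k_i^*$. Its squared norm is at most one, and at least $c_0(E_n\sum_i\pi_i)^2$ by the first claim. This is the upper bound.

The span has dimension $n+1$, so it contains a unit vector $h\in B_nH^2$. Then $|h(\gamma_i)|\le E_n/\sqrt{1-\rho^2}$ and $h=\sum_ih(\gamma_i)k_i^*$. The triangle inequality gives the lower bound. □

**Lemma 6** For every $n\ge1$, the class in Theorem 2 contains a panel with $S\le Ce^{2n\mu}$ that has a false minimum for $\hat r=rn$.

*Proof:* Constants in this proof do not depend on $n$. Suppose first that $r=1$.

(1). *The factor.* Use the points of Lemma 5, and set $f(z)=1+\eta\operatorname{Re}[zB_n(z)]$ on the unit circle. Here $\eta>0$ is small enough that *A.2(b)* holds and $\eta/(1-\eta)\le c_0/2$.

Put $e=F_t$ and $v_i=(1-\gamma_iL)^{-1}F_{t-1}$. Then $\langle e,v_i\rangle=\eta B_n(\gamma_i)/2$. The Gram matrix $H$ of the $v_i$ lies between $(1-\eta)H_0$ and $(1+\eta)H_0$, so $|(H^{-1}-H_0^{-1})_{ij}|\le c_0\pi_i\pi_j/2$.

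Let $v_i^*$ be the dual basis in the span of the $v_i$. Put $p_i=\|v_i^*\|$, $A=\sum_ip_i$ and $\alpha_i=\langle e,v_i^*\rangle$. Since $\alpha=H^{-1}(\langle e,v_j\rangle)_j$, Lemma 5 and (B.1) give

$$|\alpha_i|\ge\tfrac14\eta c_0E_n\pi_i\sum_j\pi_j\ge c_1p_i,\qquad A\le Ce^{n\mu}, \tag{B.5}$$

for a constant $c_1>0$.

(2). *The panel.* For a small constant $h>0$, take

$$\Lambda_0=1,\qquad\Lambda_i^2=p_i/A\ \ (i\ge1),\qquad\sigma_i^2=\tau(1-\gamma_i^2)\Lambda_i^2,\qquad\tau=h^4/A^2 .$$

Then $S\le Ce^{2n\mu}$. With $d_i=\gamma_i-g_i$ and $\hat r=n$,

$$(n+1)J=\min_{x\ne0}\frac{\|\sum_ix_i(e+d_iv_i)\|^2}{\sum_ix_i^2\Lambda_i^{-2}}+\tau\sum_i\Lambda_i^2d_i^2 .$$

Let $\Omega=\{d:-\operatorname{sgn}(\alpha_i)d_i\ge A/h\text{ for }1\le i\le n\}$. Since $J$ is coercive, it has a minimizer on $\Omega$. We show that this minimizer is interior.

Write $s=\sum_ix_i$ and $u=\sum_ix_id_iv_i$. On $\Omega$,

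$$\|se+u\|^2\ge\underline f\|u\|^2,\qquad x_i=\langle u,v_i^*\rangle/d_i,\qquad|x_i|\le h\Lambda_i^2\|u\|\quad(i\ge1). \tag{B.6}$$

If $x_0=0$, the quotient is therefore at least $\underline f/h^2$. Otherwise normalize $x_0=1$. We can then use $d_1,\dots,d_n$ and $u$ as free variables, with $d_0=\langle u,v_0^*\rangle$. The function to be minimized is

$$\Phi=\frac{\|se+u\|^2}{1+\sum_{i\ge1}x_i^2\Lambda_i^{-2}}+\tau\langle u,v_0^*\rangle^2+\tau\sum_{i\ge1}\Lambda_i^2d_i^2 .$$

(3). *The minimizer is interior.* Let $\hat e$ be the projection of $e$ on the span of the $v_i$, and put $b=\|e-\hat e\|^2\in[\underline f,1]$. The choice $u=-\hat e$, $|d_i|=A/h$ gives $\Phi\le b+O(h)$. For small $h$, the minimizer therefore has $x_0\ne0$.

At the minimizer, (B.6) gives $\underline f\|u\|^2\le2(1+h^2\|u\|^2)$. Hence $\|u\|=O(1)$ and $s=1+O(h)$. Since $\|e+u\|^2=b+\|\hat e+u\|^2$, it follows that $\|\hat e+u\|=O(\sqrt h)$.

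Suppose that $|d_i|=A/h$ for some $i\ge1$. By (B.5), $x_i\ge c_1h\Lambda_i^2/2$. Replace $d_i$ by $yd_i$, so that $x_i$ becomes $x_i/y$. Then

$$\partial_y\Phi\big|_{y=1}=-2x_i\big(b+O(\sqrt h)\big)+2h^2\Lambda_i^2<0$$

for small $h$. As $y>1$ is feasible, this is a contradiction. The minimizer is thus a false minimum.

(4). *Several factors.* Take $r$ independent copies of this panel, so that $EYY'$ is block diagonal. At the minimizer, the smallest eigenvalue of each block is at most 2. The second smallest is at least $\underline f/h^2>2$, by the bound for $x_0=0$ and the Courant–Fischer theorem. For $\hat r=rn$, the criterion is therefore locally the average of the $r$ block criteria. □

**Lemma 7** Let $r\ge2$, $\hat r\ge r$ and $0<|\theta|<1$, and let the factors be as in Theorem 3. For any $\mathcal I$, there is a panel of $2\hat r$ series with $S\le C\exp\{2\mu\hat r/(r-1)\}$ that has a strict and stable false minimum.

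*Proof:* Constants in this proof depend only on $r$, $\theta$ and $\mathcal I$.

(1). *The panel.* Split the indices $j=1,\dots,\hat r$ into $r-1$ nonempty blocks of size at most $n=\lceil\hat r/(r-1)\rceil$. Within each block, choose distinct coefficients $\gamma_j$ among the points of Lemma 5. Write $e_b=F_{bt}$ and $v_{bj}=(1-\gamma_jL)^{-1}F_{b,t-1}$.

For $j$ in block $b$, let $p_j$ be the norm of the vector dual to $v_{bj}$ in the span of $\{v_{bk}:k\in b\}$. Put $\omega_j=p_j/\sum_{k\in b}p_k$. Dual norms do not increase when vectors are removed. By Lemma 5, there is thus a number $A$ with

$$1\le A\le Ce^{n\mu},\qquad p_j\le A\omega_j .$$

For $j$ in block $b$, create two series $(j,\pm)$. Both have coefficient $\gamma_j$ and error variance $\omega_j$, and their common shocks are $\sqrt{\omega_j}(\lambda e_b\pm e_r)$. Here $\lambda=C_1A$ for a large constant $C_1$. The matrix $\Lambda'\Lambda$ is positive definite, and $S\le\lambda^2+C$ has the stated order.

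Write $\gamma_j-g_{j,\pm}=d_j\pm\xi_j$. Then $Y_{j,\pm}=U_j\pm W_j$, where

$$U_j=\sqrt{\omega_j}\,[\lambda(e_b+d_jv_{bj})+\xi_jv_{rj}],\qquad W_j=\sqrt{\omega_j}\,[e_r+d_jv_{rj}+\lambda\xi_jv_{bj}].$$

Let $\Sigma_*$ be the sum of the $\hat r$ smallest eigenvalues of the Gram matrix of $(U,W)$. Then

$$\hat rJ=\Sigma_*+\sum_j\omega_j(d_j^2+\xi_j^2)/(1-\gamma_j^2).$$

Let $d_j^*$ minimize

$$Q_j(d)=\|e_r+dv_{rj}\|^2+d^2/(1-\gamma_j^2).$$

Since $\langle e_r,v_{rj}\rangle=\theta/(1-\theta\gamma_j)$, the number $d_j^*$ has the sign of $-\theta$, and $|d_j^*|\ge\underline d$ for a constant $\underline d>0$. When $\underline\gamma>0$, we also require $\underline d\le\underline\gamma$. The coefficient $g_j^*=\gamma_j-d_j^*$ is the first autocorrelation of $(1-\gamma_jL)^{-1}(F_{rt}+\text{unit white noise})$, so $|g_j^*|<1$.

(2). *An eigenvalue gap.* Suppose that $\xi=0$ and $\underline d\le|d_k|\le2$ for all $k$. If $u=\sum_{k\in b}x_k\sqrt{\omega_k}d_kv_{bk}$, the dual basis gives

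$$|x_k|\le\underline d^{-1}A\sqrt{\omega_k}\,\|u\|. \tag{B.7}$$

Since $e_b\perp u$, all eigenvalues of the Gram matrix of $U$ are at least $C_1^2\underline d^2$. Moreover $U\perp W$ and $\|W\|^2\le C$. For large $C_1$, the leading $\hat r$ components therefore span the same space as $U$, and there is a gap after them.

(3). *The local minimum.* Near $(d^*,0)$, the eigenspace of the $\hat r$ smallest eigenvalues is a graph $\{(Zx,x)\}$, where $Z\to0$ as $(d,\xi)\to(d^*,0)$. Put $h_j=W_j+\sum_kZ_{kj}U_k$, and let $H$ be the Gram matrix of the $h_j$. Then

$$\Sigma_*=\operatorname{tr}[(I+Z'Z)^{-1}H]\ge\sum_j\|h_j\|^2-\sum_k\Big\|\sum_jZ_{kj}h_j\Big\|^2 . \tag{B.8}$$

Define

$$\mathcal E=\sum_j\Big(\omega_j\xi_j^2+\omega_jZ_{jj}^2+\sum_{k\ne j}Z_{kj}^2\Big),\qquad z_k=\sum_j|Z_{kj}|\sqrt{\omega_j}.$$

The Cauchy–Schwarz inequality gives $\sum_kz_k^2\le2r\mathcal E$. In a small enough neighbourhood, $\|h_j\|^2\le C\omega_j$ with $C$ independent of $C_1$. The last term in (B.8) is then at most $C\mathcal E$.

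The part of $h_j$ driven by factor $r$ is

$$\sqrt{\omega_j}(e_r+d_jv_{rj})+\sum_kZ_{kj}\sqrt{\omega_k}\,\xi_kv_{rk}.$$

The cross terms in the squared norms of these parts sum in absolute value to at most $C\sum_k\sqrt{\omega_k}|\xi_k|z_k\le C\mathcal E$. These parts therefore contribute at least $\sum_j\omega_j\|e_r+d_jv_{rj}\|^2-C\mathcal E$.

The part of $h_j$ driven by factor $b<r$ has squared norm $\lambda^2(s^2+\|u\|^2)$, where

$$s=\sum_{k\in b}Z_{kj}\sqrt{\omega_k},\qquad u=\sum_{k\in b}\sqrt{\omega_k}\,(Z_{kj}d_k+\xi_j1_{k=j})\,v_{bk}.$$

As in (B.7), $|Z_{kj}|\le CA\sqrt{\omega_k}\|u\|$ for $k\in b$, $k\ne j$. If $j\in b$, the formula for $s$ then gives $\sqrt{\omega_j}|Z_{jj}|\le|s|+CA\|u\|$, and the dual basis gives $\sqrt{\omega_j}|Z_{jj}d_j+\xi_j|\le A\|u\|$. Summing over $b$ and $j$, these parts contribute at least $cC_1^2\mathcal E$.

For large $C_1$, we conclude that near $(d^*,0)$,

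$$\hat rJ\ge\sum_j\omega_j\big[Q_j(d_j)+\xi_j^2\big],$$

with equality at $(d^*,0)$. This point is a strict local minimizer, and $d^*\ne0$. □

**Theorem 2**

*Proof:* (a) By Theorem 1(a), whose proof does not use *A.1(b)*, there is no false minimum if $\hat r\ge r(n+1)$ and $4\beta Se^{-2n\mu}<1$. Since $\beta$ is bounded in terms of $\underline f$, this gives the upper bound. Lemma 6 gives the lower bound.

(b) A stable false minimum has $K^2\le4/(1-\rho^2)$. Lemma 4 with $n=\lceil\ln S/(2\mu)\rceil$ gives the upper bound. The lower bound is trivial for $r=1$. For $r\ge2$ it follows from Lemma 7, with $|\theta|$ small enough for *A.2(b)*. □

In the last two proofs the design is fixed. Gaussian concentration shows that all sample second moments used below converge uniformly over the series. In particular, the idiosyncratic part of $\widetilde X(g)$ has operator norm $o_p(\sqrt{NT})$, uniformly on $\mathcal G^N$.

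**Theorem 3**

*Proof:* Repeat each series of Lemma 7 equally often. Call a point *regular* if $\xi=0$ and $\underline d\le d_k\le2$ for all $k$. Both the start $d_k=\gamma_k$ and the point $g^*$ are regular, since $\underline\gamma>0>\theta$.

(1). *The population recursion.* At a regular point, the leading components span $G=\operatorname{span}(U)$. Given $G$, the population regression for either series $(k,\pm)$ in block $b$ minimizes

$$\lambda^2\operatorname{dist}(v_{bk},G)^2(d-d_k)^2+Q_k(d).$$

The leading coefficient of $Q_k$ is at least $\|v_{bk}\|^2$. The minimizer is therefore a convex combination of $d_k$ and $d_k^*$, with weight at least $1/(1+\lambda^2)$ on $d_k^*$. The population iterates remain regular, have coefficients in $(-1,1)$, and converge to $g^*$.

(2). *Finitely many sample steps.* Let $g^\circ$ be regular, and let $P^\circ$ project on the sample paths of its $U$. By the eigenvalue gap and the theorem of Davis and Kahan (1970), the projector $P(g)$ of step 2(a) satisfies

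$$\|P(g)-P^\circ\|_{op}\le CN^{-1/2}|g-g^\circ|+o_p(1) \tag{B.9}$$

uniformly on $\mathcal G^N$. In step 2(b), the limiting residual variance of each lag is positive. By induction, each fixed sample iterate converges in probability to its population counterpart, uniformly over the series. At a regular point $U$ is independent of the last factor, so the assertion holds for each fixed $j$.

(3). *All later steps.* Let $\bar g$ replace each $g_i$ by its average within its type. For any factor space, the loss of a series is strongly convex in its coefficient. Therefore

$$J(g)\ge J(\bar g)+cN^{-1}|g-\bar g|^2 . \tag{B.10}$$

Take a ball of small radius $\varepsilon$ about $g^*$ in the space of types. By Lemma 7, $J\ge J(g^*)$ on the ball and $J\ge J(g^*)+2\eta$ on its boundary, for some $\eta\in(0,\varepsilon^2]$. Choose $j_0$ such that the population iterate is inside the ball and has $J<J(g^*)+\eta$.

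By convexity in step 2(b), $\widehat J\le\widehat J(g^{[j]})$ on the segment from $g^{[j]}$ to $g^{[j+1]}$. By Lemma 3, with probability tending to one, $J<J(g^*)+2\eta$ along the entire polygonal path after $j_0$.

On this event, (B.10) shows that $\bar g$ never leaves the ball, and that $N^{-1}|g^{[j]}-g^*|^2\le C\varepsilon^2$ for all $j\ge j_0$. Apply (B.9) with $g^\circ=g^*$, and let $\varepsilon\to0$. □

**Theorem 4**

*Proof:* Let a share $p$ of the series have coefficient $\gamma_0$, and the rest $\gamma_1$. All errors have variance $\sigma^2$. Put $e=F_t$, $v_k=(1-\gamma_kL)^{-1}F_{t-1}$ and $H_k=e+\gamma_kv_k$. Let $\eta_k$ be the residual of $e$ on $v_k$, which is also the residual of $H_k$ on $v_k$.

(1). *Signs at the start.* In reverse time, $F_{t-l}=\theta F_{t-l+1}+\sqrt{1-\theta^2}\,\nu_l$, where the $\nu_l$ are orthonormal and orthogonal to $e$. With $u_k=\sum_{l\ge1}\gamma_k^{l-1}\nu_l$,

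$$v_k=\frac{\theta e+\sqrt{1-\theta^2}\,u_k}{1-\theta\gamma_k},\qquad H_k=\frac{e+\gamma_k\sqrt{1-\theta^2}\,u_k}{1-\theta\gamma_k}.$$

Hence $\eta_0$ is a positive multiple of $e-\theta(1-\gamma_0^2)(1-\theta^2)^{-1/2}u_0$. Since $\langle u_0,u_1\rangle=(1-\gamma_0\gamma_1)^{-1}$, condition (4) says that $\langle\eta_0,H_1\rangle<0$. On the other hand, $\langle\eta_1,H_1\rangle=\|\eta_1\|^2>0$.

The leading component $G_p$ of $(\sqrt pH_0,\sqrt{1-p}H_1)$ makes an angle $O(p)$ with $H_1$. Fix $p$ so small that $\langle G_p,\eta_0\rangle\langle G_p,\eta_1\rangle<0$ and

$$(1-p)\operatorname{dist}(H_1,\mathbb RG_p)^2+p\operatorname{dist}(\eta_0,\mathbb RG_p)^2<p\|\eta_0\|^2<(1-p)\|\eta_1\|^2 . \tag{B.11}$$

This is possible because the first term is $O(p^2)$ and $\langle\eta_0,H_1\rangle\ne0$. Up to sign and scale, the first estimated factor converges to the sample path of $G_p$.

(2). *A barrier.* For a unit vector $x\in\mathbb R^T$, let

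$$\widehat\ell(x)=\min_{g\in\mathcal G^N}(NT)^{-1}|(I-xx')\widetilde X(g)|^2 .$$

For a series of type $k$, the sample cross moment of $\widetilde X_{it}(g)$ and $\eta_k$ is $\|\eta_k\|^2+o_p(1)$, whatever $g$ is. Therefore $\widehat\ell(x)\ge p\|\eta_0\|^2-o_p(1)$, uniformly over all $x$ orthogonal to the sample path of $\eta_0$ or of $\eta_1$.

At the first estimated factor, take $g_i=0$ for type 1. For type 0, take the first autocorrelation of $H_0$, which turns the common part into $\eta_0$. Then $\widehat\ell$ is at most the left side of (B.11) plus $C\sigma^2+o_p(1)$. For small $\sigma$, this is below the barrier.

(3). *The barrier is not crossed.* Join consecutive estimated factors by the shorter great-circle arc, choosing their signs so that the angle is at most $\pi/2$. Along an arc leading to a top eigenvector, the Rayleigh quotient does not decrease. Thus $\widehat\ell$ never exceeds its initial value on the resulting continuous path. With probability tending to one, every estimated factor therefore has sample cross moments of opposite signs with $\eta_0$ and $\eta_1$.

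Scale such a factor $\widehat F$ to unit mean square, and orient it so that $\widehat F'F\ge0$. Choose the $k$ for which its cross moment with $\eta_k$ is negative. Then

$$T^{-1}\widehat F'F\le\|e-\eta_k\|+o_p(1)\le\theta+o_p(1)$$

uniformly in $j$, because $e-\eta_k$ is a projection of $F_t$ on part of its past. □
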